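# A short proof of the $e/4$ bound for the simulation of left truncated gamma distributions

Claude

*Autonomous unpublished manuscript*

Philippe (1997) simulates the left truncated gamma distribution with shape $a\ge1$ by rejection from a truncated gamma distribution with integer shape. Her main result is that the acceptance probability exceeds $e/4$, and that it tends to 1 when the shape or the rate goes to infinity. We deduce all three assertions from one explicit lower bound. The proof rests on the positive correlation of two decreasing functions and on one integration by parts. It needs neither the digamma function nor asymptotic expansions.

*Keywords:* accept–reject algorithm, truncated gamma distribution, minimum acceptance probability, Chebyshev's covariance inequality

## 1. Introduction

Censored data and constrained parameters lead to truncated gamma distributions in Gibbs samplers (see Gelfand *et al.*, 1992). Their parameters change at each iteration, so a generator should remain efficient over its whole range. For left truncation, Dagpunar (1978) and Devroye (1986) use exponential instrumental distributions. Philippe (1997) uses truncated gamma distributions with integer shape and obtains, in her Proposition 3.5, the minimum acceptance probability $e/4$ for shapes $a\ge1$. This note gives a simpler proof of that proposition.

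All these generators rely on the following classical fact.

**Lemma 1.1** *Let $f$ and $g$ be densities such that $f\propto\rho g$, where $0\le\rho\le1$. Let $X\sim g$ and $U\sim\mathscr U_{[0,1]}$ be independent. The event $\{U\le\rho(X)\}$ has probability $\mathbb E[\rho(X)]$, and conditionally on this event $X$ has density $f$.*

Indeed, $\mathbb P(X\in B,\ U\le\rho(X))=\int_B\rho g$ for every Borel set $B$.

In Section 2, we write the acceptance probability of Philippe's algorithm as an expectation and state a lower bound for it. Section 3 compares the argument with earlier work, in particular with Sun *et al.* (2023), where an equivalent form of one of our lemmas appears. The proofs, which are self-contained, are given in the Appendix.

## 2. Left truncated gamma distributions

For $a,b,t>0$, let $\mathscr{TG}^+(a,b,t)$ be the distribution with density proportional to
$$x^{a-1}e^{-bx}\,\mathbb I_{x\ge t}.$$
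If $X\sim\mathscr{TG}^+(a,b,t)$ and $c>0$, then $cX\sim\mathscr{TG}^+(a,b/c,ct)$. It is therefore enough to simulate $\mathscr{TG}^+(a,b,1)$.

### 2.1. *The accept–reject algorithm*

Let $a\ge1$ and $b>0$; the algorithm is not defined for $a<1$. Put
$$n=\lfloor a\rfloor,\qquad \epsilon=a-n,\qquad c=\min(1,b/a),\qquad \beta=\max(a,b)-\epsilon .$$
Then $\beta\ge n\ge1$ and $c(\beta+\epsilon)=b$. Moreover, $\beta=n$ if $b\le a$, and $c=1$ if $b>a$.

Philippe's instrumental distribution is $\mathscr{TG}^+(n,c\beta,1)$, which she generates as a shifted finite mixture of gamma distributions. Its rate $c\beta$ equals $bn/a$ if $b\le a$, and $b-a+n$ otherwise. Define
$$r(y)=ye^{1-y},\qquad y>0 .$$
This function increases on $(0,1]$, decreases on $[1,\infty)$, and has maximum $r(1)=1$. The ratio of the target density to the instrumental density is proportional to $x^\epsilon e^{-\epsilon cx}$, hence to $r(cx)^\epsilon$. The latter reaches its maximum 1 at the point $x=1/c$ of the support. Philippe's algorithm $[A_5]$ is thus

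1. `Generate` $x\sim\mathscr{TG}^+(n,c\beta,1)$ `and` $u\sim\mathscr U_{[0,1]}$.
2. `Return` $x$ `if` $u\le r(cx)^\epsilon$; `otherwise start again.` $\qquad[A_5]$

By Lemma 1.1 and the scaling property, its acceptance probability is
$$P(a,b)=\mathbb E[r(Y)^\epsilon],\qquad Y\sim\mathscr{TG}^+(n,\beta,c). \tag{1}$$

*Remark.* With $\Gamma(a,b)=\int_b^\infty u^{a-1}e^{-u}\,\mathrm du$, formula (1) reads
$$P(a,b)=\frac{\Gamma(a,b)}{(\beta+\epsilon)^a}\,\frac{\beta^n}{\Gamma(n,c\beta)}\,e^\epsilon .$$
This is the probability $P_2$ of Philippe's Proposition 3.5, namely her $P_0^{C_2}$ for $b\le a$ and her $P_\infty^{C_2}$ for $b>a$. In the printed listing of $[A_5]$, the constants $M$ of the two branches are interchanged. We use the correct ones, as her formulae for $P_2$ do.

### 2.2. *A lower bound on the acceptance probability*

Since $r^\epsilon\ge r$, the fractional exponent in (1) can be discarded at the outset, and it remains to bound $\mathbb E[r(Y)]$. When $b\le a$, the shape and the rate of $Y$ are equal. The first lemma reduces the case $b>a$ to this situation, and the second lemma settles it.

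**Lemma 2.1** *Let $0<n\le\beta$, $Y\sim\mathscr{TG}^+(n,\beta,1)$ and $Z\sim\mathscr{TG}^+(\beta,\beta,1)$. Then $\mathbb E[r(Y)]\ge\mathbb E[r(Z)]$.*

**Lemma 2.2** *Let $\beta>0$, $0<c\le1$ and $Z\sim\mathscr{TG}^+(\beta,\beta,c)$. Then*
$$\mathbb E[r(Z)]>e\left(\frac{\beta}{\beta+1}\right)^{\beta+1}.$$

Together they give Philippe's result, with limits that are uniform in the other parameter.

**Proposition 2.3** *For all $a\ge1$ and $b>0$, the acceptance probability of $[A_5]$ satisfies*
$$P(a,b)>e\left(\frac{\beta}{\beta+1}\right)^{\beta+1},\qquad \beta=\max(a,b)-a+\lfloor a\rfloor . \tag{2}$$
*In particular:*

*(i) $P(a,b)>e/4$;*

*(ii) $P(a,b)\to1$ as $b\to\infty$, uniformly in $a\ge1$;*

*(iii) $P(a,b)\to1$ as $a\to\infty$, uniformly in $b>0$.*

As Philippe's computations already show, the constant $e/4$ is the best possible. When $a\uparrow2$ and $b\downarrow0$, dominated convergence in (1) gives $P(a,b)\to\int_0^\infty ye^{1-2y}\,\mathrm dy=e/4$.

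## 3. Comparison with earlier proofs

The only earlier proof of the $e/4$ bound that we know is Philippe's. It first studies $p(a)=\lim_{b\to0}P(a,b)$ between consecutive integers, through an integral representation of the digamma function. It then obtains $P(a,b)\ge p(a)$ from two monotonicity properties, which are stated without proof:

- for $c\le1$, the ratio $\Gamma(a,ca)/\Gamma(a)$ increases with the real variable $a$;
- for $b\ge a$, the probability $P(a,b)$ increases with $b$.

The limit in $b$ is treated separately, by an asymptotic expansion of $\Gamma(a,b)$.

The simplification comes from using $r^\epsilon\ge r$ before computing anything. The two shapes to be compared then differ by exactly 1, so an integration by parts replaces both the digamma function and the monotonicity in a real shape parameter. Lemma 2.1 takes the place of the monotonicity in $b$. Because it raises the shape to $\beta$ and keeps the rate, the resulting bound improves as $b$ grows, and no expansion is needed. Philippe's intermediate estimates are finer than (2) for some parameters. They are not part of her proposition, and we do not rederive them.

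The two lemmas have earlier sources. Lemma 2.1 is an instance of Chebyshev's covariance inequality. Lemma 2.2 is equivalent to
$$\frac{\Gamma(\beta+1,c(\beta+1))}{\Gamma(\beta+1)}>\frac{\Gamma(\beta,c\beta)}{\Gamma(\beta)},\qquad \beta>0,\quad 0<c\le1,$$
which Sun *et al.* (2023, Section 2.1) prove for another purpose. They start from the same integration by parts as we do, and continue with a second one, several changes of variable and an exponential bound. Here these later steps are replaced by the fact that $ye^{-y}$ increases on $(0,1]$.

For integer $\beta$, this inequality compares Poisson distribution functions, a question that goes back to Teicher (1955) and Anderson and Samuels (1967). For $c=1$, monotonicity in a real shape parameter is proved by Chojnacki (2008) and by Pinelis (2021), who also expresses incomplete gamma integrals through powers of $ye^{1-y}$.

## Appendix

*Proof of Lemma 2.1.* Let $h(y)=y^{n-\beta}$, and let $Z'$ be an independent copy of $Z$. Both $r$ and $h$ are bounded and non-increasing on $[1,\infty)$, so
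$$2\operatorname{Cov}\big(r(Z),h(Z)\big)=\mathbb E\big[(r(Z)-r(Z'))(h(Z)-h(Z'))\big]\ge0 .$$
The density of $Y$ is proportional to $h$ times the density of $Z$. Hence
$$\mathbb E[r(Y)]=\frac{\mathbb E[r(Z)h(Z)]}{\mathbb E[h(Z)]}\ge\mathbb E[r(Z)].\qquad\square$$

*Proof of Lemma 2.2.* Put $s=\beta+1$ and $q=\beta/s=1-1/s$. Since $ye^{-y}$ is strictly increasing on $(0,1]$,
$$q\int_{qc}^{c}y^{\beta-1}e^{-sy}\,\mathrm dy
=q\int_{qc}^{c}(ye^{-y})^s\,\frac{\mathrm dy}{y^2}
<(ce^{-c})^s\,\frac{1-q}{c}
=\frac{c^\beta e^{-sc}}{s}.$$
Integrating by parts, applying this inequality and substituting $y=qz$, we get
$$\begin{aligned}
\int_c^\infty y^{\beta}e^{-sy}\,\mathrm dy
&=\frac{c^\beta e^{-sc}}{s}+q\int_c^\infty y^{\beta-1}e^{-sy}\,\mathrm dy\\
&>q\int_{qc}^\infty y^{\beta-1}e^{-sy}\,\mathrm dy
=q^{s}\int_c^\infty z^{\beta-1}e^{-\beta z}\,\mathrm dz .
\end{aligned}$$
The first integral divided by the last one is $\mathbb E[Ze^{-Z}]$. Therefore $\mathbb E[r(Z)]>eq^s$. $\square$

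*Proof of Proposition 2.3.* Let $Y$ be as in (1), let $Z\sim\mathscr{TG}^+(\beta,\beta,c)$, and put $s=\beta+1$. Then
$$P(a,b)=\mathbb E[r(Y)^\epsilon]\ \ge\ \mathbb E[r(Y)]\ \ge\ \mathbb E[r(Z)]\ >\ e\,(1-1/s)^{s}.$$
The first inequality holds because $0<r\le1$ and $\epsilon\le1$. The second is an equality if $b\le a$, since then $\beta=n$. If $b>a$, then $c=1$ and it is Lemma 2.1. The third is Lemma 2.2. This proves (2).

As $s\ge2$, Bernoulli's inequality gives $(1-1/s)^{s/2}\ge1/2$, and (i) follows. Finally, $P(a,b)\le1$, $s\ge\max(a,b)$, and $e(1-1/s)^s\to1$ as $s\to\infty$. This gives (ii) and (iii). $\square$

## References

Anderson, T.W. and Samuels, S.M. (1967) Some inequalities among binomial and Poisson probabilities. In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 1–12. University of California Press, Berkeley.

Chojnacki, W. (2008) Some monotonicity and limit results for the regularised incomplete gamma function. *Annales Polonici Mathematici*, **94**, 283–91.

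Dagpunar, J.S. (1978) Sampling of variates from a truncated gamma distribution. *Journal of Statistical Computation and Simulation*, **8**, 59–64.

Devroye, L. (1986) *Non-Uniform Random Variate Generation*. Springer-Verlag, New York.

Gelfand, A.E., Smith, A.F.M. and Lee, T.M. (1992) Bayesian analysis of constrained parameter and truncated data problems using Gibbs sampling. *Journal of the American Statistical Association*, **87**, 523–32.

Philippe, A. (1997) Simulation of right and left truncated gamma distributions by mixtures. *Statistics and Computing*, **7**, 173–81.

Pinelis, I. (2021) Monotonicity properties of the gamma family of distributions. *Statistics and Probability Letters*, **171**, 109027.

Sun, P., Hu, Z.-C. and Sun, W. (2023) The extreme values of two probability functions for the Gamma distribution. arXiv:2303.17487.

Teicher, H. (1955) An inequality on Poisson probabilities. *Annals of Mathematical Statistics*, **26**, 147–9.
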